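\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqq}{\coloneqq}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\allowdisplaybreaks

\title{Last-Iterate Convergence of SGD near the Stability Threshold:\\ the Optimal Dependence on $2-\beta\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of the last iterate of stochastic gradient descent (SGD), run with a constant stepsize $\eta$ on $\beta$-smooth convex losses, depends on the stability margin $\delta=2-\beta\eta$. This answers a question of \citet{sk}. If $D$ is the initial distance to a minimizer and $\sigma_\star^2$ is the gradient variance there, we show that the expected excess risk at time $T$ is
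$O\bigl(\bigl(\frac{D^2}{\eta\delta^2T}+\frac{\eta\sigma_\star^2}{\delta^3}\bigr)\log^3(e+\delta^2T)\bigr)$,
which improves both terms of their bound by a factor of $\delta$. We also prove that neither exponent of $\delta$ can be lowered, so the last iterate loses one power of $\delta$ relative to the average of the iterates. For $1/\beta\le\eta<2/\beta$, our bounds give the worst-case risk up to logarithmic factors for all $D$, $\sigma_\star$ and $T$. For quadratic losses under interpolation the exponent is different: in the same range of stepsizes, the worst-case risk is $\Theta(\beta D^2\min\{1,1/(\delta^{3/2}T)\})$.
\end{abstract}

\section{Introduction}

This paper concerns the stochastic convex problem
\[
\min_{x\in\R^d}F(x)\eqq\E_{z\sim\mathcal Z}[f(x;z)],
\]
in which every loss $f(\cdot;z)$ is convex and $\beta$-smooth. The only measure of noise is the variance $\sigma_\star^2\eqq\E\norm{\nabla f(x^\star;z)}^2$ at a minimizer $x^\star$, and the case $\sigma_\star=0$ is called \emph{interpolation}. From a point $x_1$ at distance at most $D$ from $x^\star$, SGD uses independent samples $z_t\sim\mathcal Z$ to compute
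\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta\nabla f(x_t;z_t).
\end{equation}
The admissible constant stepsizes are those for which the \emph{stability margin}
\[
\delta\eqq2-\beta\eta
\]
is positive. A small margin corresponds to a stepsize close to the largest stable one. For the Kaczmarz method and other projection methods it corresponds to over-relaxation, where each step is almost a reflection.

The average excess risk of the first $T$ iterates is $O\bigl(\frac{D^2}{\eta\delta T}+\frac{\eta\sigma_\star^2}{\delta^2}\bigr)$ \citep{attia}, and the first term is sharp \citep{cortild}. The first bounds for the last iterate in this model lost a power of $T$ at every fixed stepsize \citep{attia,garrigos}. \citet{sk} removed this loss by proving
\begin{equation}\label{eq:sk}
\E[F(x_T)-F(x^\star)]=O\Bigl(\Bigl(\frac{D^2}{\eta\delta^3T}+\frac{\eta\sigma_\star^2}{\delta^4}\Bigr)\log^3(eT)\Bigr).
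\end{equation}
For interpolating quadratics they obtained $O(D^2/(\eta\delta^3T))$, extending a result of \citet{dd} beyond $\eta\le1/\beta$. These bounds exceed the one for the average by $\delta^{-2}$, and \citet{sk} asked for the exact dependence on $\delta$.

We answer this question for both classes of losses. The correct factor is $\delta^{-1}$ for general smooth convex losses and $\delta^{-1/2}$ for interpolating quadratics. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{@{}lllc@{}}
\toprule
\textbf{Reference}&\textbf{Losses}&\textbf{Output}&\textbf{Bound}\\
\midrule
\citet{attia}&smooth convex&average&$O\bigl(\frac1{\eta\delta T}+\frac{\eta\sigma_\star^2}{\delta^2}\bigr)$\\
\citet{attia}&smooth convex&last&$\widetilde O\bigl(\frac1{\eta\delta T^{\delta/2}}+\frac{\eta\sigma_\star^2T^{1-\delta/2}}{\delta^2}\bigr)$\\
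\citet{sk}&smooth convex&last&$\widetilde O\bigl(\frac1{\eta\delta^3T}+\frac{\eta\sigma_\star^2}{\delta^4}\bigr)$\\
\textbf{Theorems \ref{thm:upper} and \ref{thm:lower}}&smooth convex&last&$\widetilde\Theta\bigl(\frac1{\eta\delta^2T}+\frac{\eta\sigma_\star^2}{\delta^3}\bigr)$\\
\midrule
\citet{sk}&quadratic, $\sigma_\star=0$&last&$O\bigl(\frac1{\eta\delta^3T}\bigr)$\\
\textbf{Theorem \ref{thm:quad}}&quadratic, $\sigma_\star=0$&last&$\Theta\bigl(\frac1{\eta\delta^{3/2}T}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected excess risk for $D=1$. The upper bounds hold for all $0<\eta<2/\beta$. The lower bounds hold for $1/\beta\le\eta<2/\beta$ whenever the displayed expression is at most $\beta$. Corollary~\ref{cor} and Theorem~\ref{thm:quad} also cover larger values.}
\label{tab}
\end{table}

\subsection{Summary of contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
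\item Theorem~\ref{thm:upper} replaces $\delta^{-3}$ and $\delta^{-4}$ in \eqref{eq:sk} by $\delta^{-2}$ and $\delta^{-3}$, under the same assumptions. It also replaces $\log(eT)$ by $\log(e+\delta^2T)$. Thus, under interpolation and for $\eta\ge1/\beta$, any fixed relative accuracy is reached after $O(\delta^{-2})$ steps, with no factor of $\log(1/\delta)$.

\item Theorem~\ref{thm:lower} shows that both exponents are optimal. This is the main technical part of the paper. We build losses on which the SGD iterate counts its own steps, although the samples are i.i.d. A rare loss reads the count and starts a slowly decaying oscillation shortly before time $T$.

\item Corollary~\ref{cor} gives the worst-case risk for all parameters with $\eta\ge1/\beta$. It shows that the noise floor depends on the initialization. Up to logarithms, the floor is $\eta\sigma_\star^2/\delta^2$ when $x_1=x^\star$, and it rises to $\eta\sigma_\star^2/\delta^3$ when $\beta D^2$ exceeds that value.

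\item Theorem~\ref{thm:quad} gives the worst-case risk for interpolating quadratics up to an absolute constant.
\end{enumerate}

\paragraph{Open problems.}
We do not determine the exact power of the logarithm for general losses. At a fixed stepsize, our upper bound has the same order in $T$ as \eqref{eq:sk}. Our hard instances depend on $T$ and $\eta$ and have exponentially large dimension, and we do not know the dependence on $\delta$ in low dimension.

\subsection{Additional related work}

\paragraph{Last-iterate upper bounds.}
Our proof of Theorem~\ref{thm:upper} refines that of \citet{sk}. The deletion of blocks of updates and the dyadic comparison of gradient moments are theirs. The deletion of single updates appears in \citet{dd}, and the comparison of suffix averages is due to \citet{sz}. We change the place at which updates are deleted and the range of scales that are compared.

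\paragraph{Worst-case constructions.}
\citet{harvey} separated the last iterate from the average for nonsmooth losses, by instances whose error grows near the horizon. We share that aim but use a different mechanism. We obtain our losses from prescribed trajectories by convex interpolation, as in the performance estimation literature \citep{thg}.

\paragraph{Other noise models.}
For oracles with uniformly bounded variance, \citet{gs} found the exact worst-case last-iterate error for stepsizes up to $1.5/\beta$, and \citet{cr} treat proximal SGD. Their bounds involve a global variance parameter, which $\sigma_\star$ does not control.

\section{Setup and main results}

\paragraph{Problem setup.}
An \emph{instance} consists of a distribution $\mathcal Z$, convex losses $f(\cdot;z)\colon\R^d\to\R$ with $\beta$-Lipschitz gradients, and a point $x_1$. We require that $F$ has a minimizer $x^\star$ and that $\sigma_\star<\infty$. For the iterates \eqref{eq:sgd}, write
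\[
e_t\eqq\E[F(x_t)-F(x^\star)],\qquad
\sigma_t^2\eqq\E\norm{\nabla f(x_t;z_t)}^2,\qquad
d_t\eqq\E\norm{x_t-x^\star}^2 .
\]
For given $\beta$ and $\eta$, let $\cR_T(D,\sigma)$ be the supremum of $e_T$ over all instances, in all finite dimensions, with $\norm{x_1-x^\star}\le D$ and $\sigma_\star\le\sigma$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C$ denotes an absolute constant that may change between occurrences.

\subsection{Main results}

\begin{theorem}\label{thm:upper}
For every instance with $\norm{x_1-x^\star}\le D$, every $0<\eta<2/\beta$ and every $T\ge1$,
\begin{equation}\label{eq:main}
\E[F(x_T)-F(x^\star)]\lesssim\Bigl(\frac{D^2}{\eta\delta^2T}+\frac{\eta\sigma_\star^2}{\delta^3}\Bigr)\log^3(e+\delta^2T).
\end{equation}
In addition,
\begin{equation}\label{eq:main2}
\E[F(x_T)-F(x^\star)]\lesssim\beta D^2+\eta\sigma_\star^2\min\{T^2,\delta^{-2}\}\log^3(e+\delta T).
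\end{equation}
\end{theorem}

For $\eta<1/\beta$ the margin lies in $(1,2)$ and affects only constants. We therefore state the lower bound for the remaining stepsizes.

\begin{theorem}\label{thm:lower}
For all $1/\beta\le\eta<2/\beta$, $T\ge2$ and $D,\sigma\ge0$,
\[
\cR_T(D,\sigma)\gtrsim
\min\Bigl\{\beta D^2,\frac{D^2}{\eta\delta^2T}\Bigr\}
+\frac{1}{\log(e+\delta^2T)}\min\Bigl\{\beta D^2,\frac{\eta\sigma^2}{\delta^3}\Bigr\}
+\eta\sigma^2\min\{T^2,\delta^{-2}\}.
\]
\end{theorem}

Taking the smaller of \eqref{eq:main} and \eqref{eq:main2} gives the following.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, let
\[
\Psi\eqq\min\Bigl\{\beta D^2,\ \frac{D^2}{\eta\delta^2T}+\frac{\eta\sigma^2}{\delta^3}\Bigr\}+\eta\sigma^2\min\{T^2,\delta^{-2}\}.
\]
Then $\Psi/\log(e+\delta^2T)\lesssim\cR_T(D,\sigma)\lesssim\Psi\log^3(e+\delta T)$.
\end{corollary}

The two exponents in \eqref{eq:main} cannot be traded against each other. To see this, take $\beta=D=1$ and suppose that $\cR_T\le(\delta^{-a}/T+\delta^{-b}\sigma^2)\operatorname{polylog}(T/\delta)$ for all $T\ge 2$, $\sigma$ and $\delta\le1$. Let $\delta\to0$. Theorem~\ref{thm:lower} with $\sigma=0$ and $T=\lceil\delta^{-2}\rceil$ forces $a\ge2$. With $\sigma^2=\delta^3$ and $T=\lceil\delta^{-a-1}\rceil$ it forces $b\ge3$, however large $a$ is.

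All the proofs take $\beta=1$, so that $\eta=2-\delta$. The general case follows by replacing $f$ with $f/\beta$ and $\eta$ with $\beta\eta$, which changes neither the iterates nor $\delta$.

\section{Proof of the upper bound}

The proof compares SGD with copies of itself from which the updates $r,\ldots,r+h-1$ are deleted. We first choose $r$, then quantify the effect of a deletion, and finally combine the lags $h$. The standard estimates that we need are in Lemma~\ref{lem:aux} (Appendix~\ref{app:aux}).

\subsection{A starting point that is good at every lag}

Let
\[
U\eqq\frac{D^2}{\eta\delta T}+\frac{4\eta\sigma_\star^2}{\delta^2}.
\]
Then $\eta\sigma_\star^2\le U$, and Lemma~\ref{lem:aux}(e) gives $\sum_{t\le T}e_t\le TU$. \citet{sk} choose $r$ with $e_r\lesssim U$ and deduce $\E\norm{x_{r+h}-x_r}^2\lesssim hU/\delta$. We save the factor $1/\delta$ by asking that all averages of $e_s$ starting at $r$ be small. Such an $r$ exists by the covering argument behind the one-sided Hardy--Littlewood maximal inequality.

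\begin{lemma}\label{lem:start}
Let $n=\lceil T/2\rceil$. There is $r\le n$ such that $\E\norm{x_{r+h}-x_r}^2\le44hU$ for all $1\le h\le n$.
\end{lemma}

\begin{proof}
Call an interval of at most $n$ consecutive indices heavy if the average of $e_s$ over it exceeds $2U$. Suppose that every $r\le n$ is the left end of a heavy interval. Starting at $1$, place such intervals one after another until $\{1,\ldots,n\}$ is covered. They are disjoint and end no later than $2n-1\le T$. Hence $\sum_{s\le T}e_s>2nU\ge TU$, a contradiction.

So some $r\le n$ satisfies $\sum_{s=r}^{r+h-1}e_s\le2hU$ for all $h\le n$, and in particular $e_r\le2U$. By Lemma~\ref{lem:aux}(b) and (d), and since $\eta<2$,
\[
\E\norm{x_{r+h}-x_r}^2\le2\eta he_r+\eta^2\sum_{s=r}^{r+h-1}(4e_s+2\sigma_\star^2)\le(8+32+4)hU.\qedhere
\]
\end{proof}

\subsection{The effect of deleting a block of updates}

The first inequality below is Lemma~2 of \citet{sk}. The other two come from the same coupling, and we will use them for short lags.

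\begin{lemma}\label{lem:delete}
Let $r,h\ge1$ and $\Delta=\E\norm{x_{r+h}-x_r}^2$. Then
\[
\sum_{s\ge r+h}(\sigma_s-\sigma_{s-h})^2\le\frac{\Delta}{\eta\delta}.
\]
Moreover, $(\sigma_s-\sigma_{s-h})^2\le\Delta$ and $e_s\le2e_{s-h}+\Delta$ for every $s\ge r+h$.
\end{lemma}

\begin{proof}
Put $\tilde x_{r+h}=x_r$ and $\tilde x_{s+1}=\tilde x_s-\eta\nabla f(\tilde x_s;z_s)$ for $s\ge r+h$. The pair $(\tilde x_s,z_s)$ has the law of $(x_{s-h},z_{s-h})$. By the triangle inequality in $L^2$,
\[
(\sigma_s-\sigma_{s-h})^2\le a_s\eqq\E\norm{\nabla f(x_s;z_s)-\nabla f(\tilde x_s;z_s)}^2.
\]
The quantity $\E\norm{x_s-\tilde x_s}^2$ starts at $\Delta$, and by Lemma~\ref{lem:aux}(a) it drops by at least $\eta\delta a_s$ at step $s$. Thus $\sum_sa_s\le\Delta/(\eta\delta)$ and $\E\norm{x_s-\tilde x_s}^2\le\Delta$. Smoothness now gives $a_s\le\Delta$, and Lemma~\ref{lem:aux}(c) gives the bound on $e_s$.
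\end{proof}

\subsection{From a window of iterates to the last iterate}

In the next lemma, only the scales between $1/\delta$ and the window length $W$ contribute to the logarithm.

\begin{lemma}\label{lem:window}
Let $r\ge1$ and let $W\ge1$ be a power of two with $r+2W\le T+2$. Suppose that $V\ge0$ and $\E\norm{x_{r+h}-x_r}^2\le hV$ for all $h<W$. Then, with $\bar e\eqq\frac1W\sum_{t=1}^Te_t$,
\[
e_T\lesssim\Bigl(\bar e+\eta\sigma_\star^2+\frac V\delta\Bigr)\log^3(e+\delta W).
\]
\end{lemma}

\begin{proof}
Let $k$ be the largest power of two not exceeding $\min\{W,2/\delta\}$, and put $j=\log_2(W/k)$. Either $k=W$ or $k>1/\delta$, so $j\lesssim\log(e+\delta W)$.

Fix $t$ with $T-W<t\le T$, and for $n\le W$ let $\bar\sigma_n$ be the average of $\sigma_{t-n+1},\ldots,\sigma_t$. All these indices are at least $T-2W+2\ge r$, so Lemma~\ref{lem:delete} applies to any two of them. Its second inequality gives $\sigma_t\le\bar\sigma_k+\sqrt{kV}$. Its first inequality and Cauchy--Schwarz give, for $n\le W/2$,
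\[
|\bar\sigma_n-\bar\sigma_{2n}|=\frac1{2n}\Bigl|\sum_{s=t-n+1}^t(\sigma_s-\sigma_{s-n})\Bigr|\le\frac12\sqrt{\frac V{\eta\delta}} .
\]
Also $\bar\sigma_W^2\le4\bar e+2\sigma_\star^2$, by Jensen's inequality and Lemma~\ref{lem:aux}(b). Summing over $n=k,2k,\ldots,W/2$ yields
\begin{equation}\label{eq:G}
G\eqq\max_{T-W<t\le T}\sigma_t^2\lesssim\bar e+\sigma_\star^2+\frac V\delta+\frac{j^2V}{\eta\delta}.
\end{equation}

Next let $E_n$ be the average of $e_{T-n+1},\ldots,e_T$. For $1\le n<W$, apply Lemma~\ref{lem:aux}(d) to the steps $T-n,\ldots,T$. Its left side is nonnegative, so $E_{n+1}-e_{T-n}\le\eta G/2$. Therefore
\[
nE_n=(n+1)E_{n+1}-e_{T-n}\le nE_{n+1}+\eta G/2 .
\]
Since $\sum_{n=k}^{W-1}1/n\le j$ and $E_W\le\bar e$, we get $E_k\le\bar e+j\eta G/2$. Finally, average the last inequality of Lemma~\ref{lem:delete} over $0\le h<k$ (it is trivial for $h=0$):
\[
e_T\le2E_k+kV\le2\bar e+j\eta G+2V/\delta.
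\]
Substituting \eqref{eq:G} and using $\eta<2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $r$ from Lemma~\ref{lem:start} and $V=44U$. Let $W$ be the largest power of two not exceeding $\max\{1,\delta T/8\}$. Either $W=1$ or $W\le T/4$, so Lemma~\ref{lem:window} applies. We have $W\ge\delta T/16$, hence $\bar e\le16U/\delta$, and also $\delta W\le\max\{2,\delta^2T\}$. This gives $e_T\lesssim(U/\delta)\log^3(e+\delta^2T)$, which is \eqref{eq:main}.

For \eqref{eq:main2}, let $x'_t$ be the iterates that start at $x^\star$ and use the same samples, and let $e'_t$ be their excess risks. Lemma~\ref{lem:aux}(a) and (c) give $e_T\le2e'_T+D^2$. By Lemma~\ref{lem:aux}(e),
\[
\E\norm{x'_{1+h}-x'_1}^2\le\frac{4h\eta^2\sigma_\star^2}\delta,\qquad
\sum_{t\le T}e'_t\le\frac{4T\eta\sigma_\star^2}{\delta^2}.
\]
Apply Lemma~\ref{lem:window} with $r=1$ and with $W$ the largest power of two not exceeding $\max\{1,T/2\}$. It gives $e'_T\lesssim\eta\sigma_\star^2\delta^{-2}\log^3(e+\delta T)$. Nonexpansiveness also gives $\norm{x'_{t+1}-x^\star}\le\norm{x'_t-x^\star}+\eta\norm{\nabla f(x^\star;z_t)}$. Hence $e'_T\le\frac12\E\norm{x'_T-x^\star}^2\le\eta\sigma_\star^2T^2$, and \eqref{eq:main2} follows.
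\end{proof}

\section{Proof of the lower bound}

In this section $0<\delta\le1$. Put $K\eqq\lceil1/(2\delta)\rceil$, so that
\begin{equation}\label{eq:K}
\frac1{2\delta}\le K\le\frac1\delta,\qquad(1-\delta)^{i}\ge\frac12\quad\text{for }0\le i<K.
\end{equation}
A step on the loss $v^2/2$ multiplies $v$ by $-(1-\delta)$. A displacement of $v$ in any of the last $K$ steps is therefore still present at time $T$. We will construct a rare loss, of probability $1/\tau$, that displaces $v$ by about $D$ but is inactive before the last $O(\tau)$ steps. This gives risk of about $D^2K/\tau$. The task is then to let the iterate encode the time to within $\tau$ steps, for $\tau$ as small as possible.

\subsection{From prescribed steps to smooth convex losses}

For a proper closed convex function $H$, let $\env H(x)=\min_p\{H(p)+\frac12\norm{x-p}^2\}$, and let $\prox_H(x)$ be the minimizer. We use the following classical facts \citep{moreau}. The function $\env H$ is convex and $1$-smooth, with gradient $x-\prox_H(x)$. The map $\prox_H$ is nonexpansive. Finally, $p=\prox_H(x)$ if and only if $x-p\in\partial H(p)$.

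To a desired step $x\to x^+$ we attach a \emph{triple} $P=(p,g,\phi)$, where
\[
g=\frac{x-x^+}\eta,\qquad p=x-g=\frac{(1-\delta)x+x^+}{\eta},
\]
and the \emph{height} $\phi\in\R$ is ours to choose. Note that $p$ lies on the segment $[x,x^+]$. The \emph{slack} of an ordered pair of triples is
\[
\Sigma(P,P')\eqq\phi'-\phi-\ip g{p'-p}.
\]
Slack is additive over orthogonal blocks of coordinates when the heights are added. It scales by $\rho^2$ when vectors are scaled by $\rho$ and heights by $\rho^2$. We write $0$ for the zero triple. The next lemma is a form of the interpolation theorem of \citet{thg}.

\begin{lemma}\label{lem:interp}
Let $P_i=(p_i,g_i,\phi_i)$ be finitely many triples with $\Sigma(P_i,P_j)\ge0$ for all $i,j$. Then there is a finite convex function $H$ with $\prox_H(p_i+g_i)=p_i$, that is, $\nabla\env H(p_i+g_i)=g_i$, for all $i$.
\end{lemma}

\begin{proof}
Let $H(p)=\max_i\{\phi_i+\ip{g_i}{p-p_i}\}$. The hypothesis says that the $j$th affine function attains the maximum at $p_j$. Hence $g_j\in\partial H(p_j)$.
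\end{proof}

\subsection{An iterate that counts its steps}

A \emph{word} is a sequence of at most $T$ distinct letters from the alphabet $\{1,\ldots,T^2\}$. We write $|w|$ for the length of $w$, $\varnothing$ for the empty word, and $wz$ for $w$ followed by the letter $z$. In the next lemma, $y_w$ is the intended state after the samples $w$.

\begin{lemma}\label{lem:clock}
There is an absolute constant $\tau_0\ge2$ with the following property. Let $\tau\ge\tau_0$ be an integer and $J=\log(e+\delta T/\tau)$. Then there are vectors $y_w$ in a Euclidean space and heights $\phi_w\ge0$ that satisfy (a)--(c). Here $z$ is any letter, $w,w'$ are words of length less than $T$ that avoid $z$, and $P_w=(p_w,g_w,\phi_w)$ is the triple of the step $y_w\to y_{wz}$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{y_\varnothing}^2\lesssim J$.
\item $\Sigma(P_w,P_{w'})\ge0$, $\ \Sigma(0,P_w)\ge0$, and $\Sigma(P_w,0)\ge-CJ\delta/\tau$.
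\item If $|w|\ge T-1-\tau$, then $p_w$ is at distance $\gtrsim1$ from the convex hull of the origin and the states of all words of length at most $|w|-\tau$.
\end{enumerate}
\end{lemma}

By (c), a convex set can tell late states from those that are $\tau$ steps earlier. By (b), the steps are consistent with one another, and they miss being consistent with a minimizer at the origin only by $O(J\delta/\tau)$. The factor $\delta$ in this deficit is what separates the last iterate from the average.

The state has two kinds of blocks. The \emph{record} stores recent letters together with their positions in the word, and so carries the time. Its slack may be negative for two words that disagree about how long ago a letter appeared. The \emph{buffers} store, for each letter, the set of later letters. They produce positive slack for exactly such pairs of words.

\begin{proof}
Let $m=\lceil C_0\tau/\delta\rceil$, with an absolute constant $C_0\ge4$. Step~1 fixes $C_0$, Steps~3 and~4 fix a weight $\kappa$, and $\tau_0$ is fixed last. Implied constants never depend on a constant that has not yet been fixed.

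Place the same string of $m$ distinct dummy letters in front of every word, without counting them in its length. Let $|w|=t$. For a letter $a$ of $w$, dummy or not, let $S_a$ be the set of letters after $a$, and call $u_a=|S_a|$ the \emph{age} of $a$. The ages are $0,\ldots,m+t-1$, and the position $t-u_a$ does not change when a letter is appended. Put $u_a=\infty$ if $a$ does not occur in $w$. Primes denote the same quantities for $w'$. For $a$ occurring in $w$ or $w'$, define
\[
\underline u_a=\min\{u_a,u'_a\},\qquad
\omega_a=\min\Bigl\{1,\frac{|u_a-u'_a|}\tau\Bigr\},\qquad\text{and let}\qquad
\Omega=\sum_a\frac{\omega_a}{(m+\underline u_a)^2}.
\]
The vectors $\be_a$ are orthonormal. For any block $y$ of the state, write
\[
\Lambda(w,w')=\ip{y_w-y_{wz}}{(1-\delta)y_{w'}+y_{w'z}}=\eta^2\ip{g_w}{p_{w'}}.
\]
The slacks of this block are then given by
\begin{equation}\label{eq:slack}
\eta^2\Sigma(P_w,P_{w'})=\eta^2(\phi_{w'}-\phi_w)+\Lambda(w,w)-\Lambda(w,w'),\qquad
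\eta^2\Sigma(P_w,0)=\Lambda(w,w)-\eta^2\phi_w.
\end{equation}

\medskip\noindent\emph{Step 1: the record.}
Let $\chi_s$ be the normalized indicator vector of $\{s,\ldots,s+\tau-1\}$. Then $\ip{\chi_s}{\chi_{s'}}=k(s-s')$, where $k(h)=(1-|h|/\tau)_+$. For $0\le t\le T$, put
\[
M_t=m+\min\{t,T-t\},\qquad
\nu_t^2=1+\sum_{i=t}^{T-1}\frac m{M_i^2},\qquad
\gamma_t(u)=\nu_t\sqrt{\frac2{M_t}}\,\sin\frac{\pi u}{M_t}\quad(0\le u\le M_t),
\]
and $\gamma_t(u)=0$ for $M_t\le u\le\infty$. We have $1\le\nu_t^2\le1+2m\sum_{i\ge m}i^{-2}\le5$ and $0\le\nu_t-\nu_{t+1}\le1/M_t$. The function $M^{-1/2}\sin(\pi u/M)$ vanishes at $u=M$, and both its partial derivatives are $O(M^{-3/2})$ for $0\le u\le M$. Since $|M_{t+1}-M_t|\le1$, it follows that
\begin{equation}\label{eq:profile}
0\le\gamma_t(u)\lesssim M_t^{-1/2},\qquad
|\gamma_t(u+1)-\gamma_t(u)|+|\gamma_{t+1}(u)-\gamma_t(u)|\lesssim M_t^{-3/2}.
\end{equation}
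The record is
\[
r_w=\sum_{a\in w}\gamma_t(u_a)\,\be_a\otimes\chi_{t-u_a},
\]
and its height is $0$. As $\sum_{u=0}^{M-1}\sin^2(\pi u/M)=M/2$ and $M_t\le m+t$, we have $\norm{r_w}=\nu_t$.

Let $\Delta_t(u)=\gamma_t(u)-\gamma_{t+1}(u+1)$ and $\psi_t(u)=(1-\delta)\gamma_t(u)+\gamma_{t+1}(u+1)$. Both vanish for $u\ge M_t$, and $|\Delta_t|\lesssim M_t^{-3/2}$, $|\psi_t|\lesssim M_t^{-1/2}$. An appended letter contributes nothing to the record, because $\gamma_{t+1}(0)=0$. Thus, with $h=t-t'$,
\begin{equation}\label{eq:Lr}
\norm{r_w-r_{wz}}^2\lesssim M_t^{-2},\qquad
\Lambda(w,w')=\sum_{a\in w\cap w'}\Delta_t(u_a)\,\psi_{t'}(u'_a)\,k(h-u_a+u'_a).
\end{equation}
On the diagonal,
\begin{equation}\label{eq:diag}
\Lambda(w,w)=\Bigl(1-\frac\delta2\Bigr)(\nu_t^2-\nu_{t+1}^2)-\frac\delta2\norm{r_w-r_{wz}}^2\ge\frac{m/2-C}{M_t^2}.
\end{equation}

We compare $\Lambda(w,w')$ with $k(h)\Lambda(w,w)$ by making two replacements in \eqref{eq:Lr}. First replace $k(h-u_a+u'_a)$ by $k(h)$, which changes it by at most $\omega_a$. A nonzero term has $u_a<M_t$ and $u'_a<M_{t'}$, so $\min\{M_t,M_{t'}\}\ge(m+\underline u_a)/2$. For such a term $|\Delta_t(u_a)\psi_{t'}(u'_a)|\lesssim(m+\underline u_a)^{-2}$, and so the total error is $O(\Omega)$. The sum may now be taken over all $a\in w$, since $\psi_{t'}(\infty)=0$.

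Second, replace $\psi_{t'}(u'_a)$ by $\psi_t(u_a)$. This matters only if $k(h)\ne0$. In that case $|h|<\tau\le m/4$, so $M_i\ge\frac34M_t$ for all $i$ between $t$ and $t'$. By \eqref{eq:profile} and $M_t\ge\tau$,
\[
|\psi_{t'}(u'_a)-\psi_t(u_a)|\le|\psi_{t'}(u'_a)-\psi_{t'}(u_a)|+|\psi_{t'}(u_a)-\psi_t(u_a)|\lesssim M_t^{-1/2}\omega_a+|h|M_t^{-3/2}.
\]
Multiply by $k(h)|\Delta_t(u_a)|$ and sum over the $M_t$ letters with $u_a<M_t$, for which $m+\underline u_a\le2M_t$. The error is $O(\Omega+k(h)|h|M_t^{-2})$. Since $k(h)|h|\le\tau(1-k(h))$, the two replacements give
\[
\Lambda(w,w)-\Lambda(w,w')\ge(1-k(h))\Bigl(\Lambda(w,w)-\frac{C\tau}{M_t^2}\Bigr)-C\Omega.
\]
By \eqref{eq:diag} and $m\ge C_0\tau$, we can fix $C_0$ so that $\Lambda(w,w)\ge C\tau/M_t^2$. The record then satisfies
\begin{equation}\label{eq:record}
\eta^2\Sigma(P_w,P_{w'})\ge-C\Omega,\qquad\Sigma(P_w,0)\ge0.
\end{equation}

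\medskip\noindent\emph{Step 2: the buffers.}
Fix a scale $M\ge m$, and put $\lambda=1-1/M$ and $q=1-1/(2\delta M)$. Take unit vectors $v_0,v_1\in\R^2$ with $\ip{v_0}{v_1}=q$. For a set $S$ of letters, let $\Gamma(S)$ be the tensor product that has the factor $v_1$ for each letter in $S$ and $v_0$ for every other letter. Then $\ip{\Gamma(S)}{\Gamma(S')}=q^{|S\triangle S'|}$. The buffer of scale $M$ is
\[
b_w=b_w^M=\sum_{a\in w}\lambda^{u_a}\,\be_a\otimes\Gamma(S_a).
\]
We have $b_{wz}=\be_z\otimes\Gamma(\emptyset)+\lambda\tilde b_w$, where $\tilde b_w$ is defined like $b_w$ with $S_a\cup\{z\}$ in place of $S_a$. As $w$ and $w'$ avoid $z$,
\[
\ip{\tilde b_w}{\tilde b_{w'}}=\ip{b_w}{b_{w'}},\qquad\ip{\tilde b_w}{b_{w'}}=\ip{b_w}{\tilde b_{w'}}=q\ip{b_w}{b_{w'}},
\]
and all four vectors are orthogonal to $\be_z\otimes\Gamma(\emptyset)$. Hence $\Lambda(w,w')=\mu\ip{b_w}{b_{w'}}-1$, where
\[
\mu=1-\lambda^2-\delta(1-\lambda q)\ge\frac2M-\frac1{M^2}-\frac\delta M-\frac1{2M}\ge\frac1{4M}.
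\]
Give the buffer the height $\mu\norm{b_w}^2/(2\eta^2)\ge0$. By \eqref{eq:slack},
\begin{equation}\label{eq:buffer}
\eta^2\Sigma(P_w,P_{w'})=\frac\mu2\norm{b_w-b_{w'}}^2\ge\frac{\norm{b_w-b_{w'}}^2}{8M},\qquad\eta^2\Sigma(P_w,0)\ge-1.
\end{equation}

We next bound $\norm{b_w-b_{w'}}$ from below, for any two words. Consider the components of $b_w$ and $b_{w'}$ that belong to a letter $a$. Their distance is at least the distance from the longer one to the span of the other. Since $|S_a\triangle S'_a|\ge|u_a-u'_a|$, the square of this distance is at least $\lambda^{2\underline u_a}(1-q^{2|u_a-u'_a|})$. This also holds if $a$ occurs in only one word. Using $\tau\le\delta M$,
\[
1-q^{2|u_a-u'_a|}\ge\frac12\min\Bigl\{1,\frac{|u_a-u'_a|}{\delta M}\Bigr\}\ge\frac{\tau\omega_a}{2\delta M}\gtrsim\frac mM\,\omega_a.
\]
Also $\lambda^{2\underline u_a}\gtrsim1$ when $\underline u_a\le2M$. Therefore
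\begin{equation}\label{eq:distance}
\norm{b^M_w-b^M_{w'}}^2\gtrsim\frac mM\sum_{a:\,\underline u_a\le2M}\omega_a .
\end{equation}

\medskip\noindent\emph{Step 3: proof of (a) and (b).}
Let $\mathcal M=\{m,2m,4m,\ldots\}$, ending with the first element that is at least $m+T$. Then $|\mathcal M|\lesssim J$. Define
\[
y_w=r_w\oplus\bigoplus_{M\in\mathcal M}\sqrt{\frac\kappa m}\;b^M_w,
\]
and let $\phi_w$ be the sum of the correspondingly scaled heights. For each letter $a$, the smallest $M\in\mathcal M$ with $M\ge\underline u_a$ satisfies $M\le2(m+\underline u_a)$. By \eqref{eq:buffer} and \eqref{eq:distance}, the buffers thus contribute to $\eta^2\Sigma(P_w,P_{w'})$ an amount
\[
\gtrsim\kappa\sum_{M\in\mathcal M}\frac1{M^2}\sum_{a:\,\underline u_a\le2M}\omega_a\gtrsim\kappa\Omega.
\]
For large $\kappa$ this outweighs the loss in \eqref{eq:record}, so $\Sigma(P_w,P_{w'})\ge0$. Further, $\Sigma(0,P_w)=\phi_w\ge0$ and $\Sigma(P_w,0)\ge-\kappa|\mathcal M|/m$, which gives (b). The empty word has only the $m$ dummy letters, so $\norm{y_\varnothing}^2\le5+\kappa|\mathcal M|$, which gives (a).

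\medskip\noindent\emph{Step 4: proof of (c).}
Let $t=|w|\ge T-1-\tau$, so that $M_t\le2m$. Let $w'$ now be any word with $t'\le t-\tau$. Write $b=b^m$, and let $\hat y$ be $y_w$ with every block other than $r_w$ and $\sqrt{\kappa/m}\,b_w$ set to zero. Since $k(t-t')=0$, we have $k(t-t'-u_a+u'_a)\le\omega_a$, and \eqref{eq:profile} gives
\[
\ip{r_w}{r_{w'}}\lesssim\frac1m\sum_{a:\,\underline u_a\le2m}\omega_a.
\]
The norm $\norm{b_w}^2=\sum_{u<m+t}\lambda^{2u}$ increases with $t$ and is at most $m$. Hence $\ip{b_w}{b_w-b_{w'}}\ge\frac12\norm{b_w-b_{w'}}^2$. By \eqref{eq:distance}, we can fix $\kappa$ large enough for Step~3 and so that $\frac\kappa m\ip{b_w}{b_w-b_{w'}}\ge\ip{r_w}{r_{w'}}$. Then
\[
\ip{\hat y}{y_w-y_{w'}}\ge\norm{r_w}^2\ge1,\qquad 1\le\ip{\hat y}{y_w}=\norm{\hat y}^2\le5+\kappa.
\]
So $\ip{\hat y}{y_w-y}\ge1$ for every $y$ in the convex hull in (c). It remains to pass from $y_w$ to $p_w=y_w-g_w$. We have
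\[
\norm{b_w-b_{wz}}^2=1+\bigl((1-\lambda)^2+2\lambda(1-q)\bigr)\norm{b_w}^2\le1+\frac1m+\frac1\delta\le\frac3\delta.
\]
Together with \eqref{eq:Lr}, this gives $\ip{\hat y}{g_w}^2\lesssim m^{-2}+1/(\delta m)\lesssim1/\tau$. Fix $\tau_0$ so that $|\ip{\hat y}{g_w}|\le\frac12$. Then $\norm{p_w-y}\ge1/(2\sqrt{5+\kappa})$ for every $y$ in the hull.
\end{proof}

\subsection{Placing the minimizer at the origin}

We now cancel the deficit in Lemma~\ref{lem:clock}(b) with two more coordinates. One draws on the initial distance, and the other on the noise. Assume
\begin{equation}\label{eq:range}
\delta\le\tfrac12,\qquad D>0,\qquad\sigma^2\le\delta^3D^2,\qquad T>K,
\end{equation}
and set
\[
\mathcal E=\frac{D^2}T+\frac{\sigma^2}\delta,\qquad
\tau=\Bigl\lceil\max\Bigl\{\frac{\tau_0}\delta,\frac{\delta D^2}{\mathcal E}\Bigr\}\Bigr\rceil,\qquad
\theta=\frac D{8T},\qquad A=\frac{\eta\sigma}{2\delta}=\frac\sigma\delta-\frac\sigma2 .
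\]
Take $y_w$ and $J$ from Lemma~\ref{lem:clock}, and let $\rho^2=c_0D^2/J$ for a small absolute constant $c_0>0$. For $o\in\{A,-A\}$, define
\[
\xi_{w,o}=\bigl(\rho y_w,\ D/2-\eta\theta|w|,\ o\bigr).
\]

\begin{lemma}\label{lem:supply}
For a suitable $c_0$, we have $\norm{\xi_{\varnothing,A}}\le D$, and for every letter $z$ and sign $s\in\{\pm1\}$ there is a finite convex function $H_{z,s}$ with the following properties. First, $\nabla\env H_{z,s}(0)=(0,0,-s\sigma)$. Second, a gradient step of size $\eta$ on $\env H_{z,s}$ maps $\xi_{w,o}$ to $\xi_{wz,sA}$ whenever $|w|<T$ and $w$ avoids $z$.
\end{lemma}

\begin{proof}
Since $\delta/\tau\le\mathcal E/D^2$, we can choose $c_0$ so that $\rho^2\norm{y_\varnothing}^2\le D^2/4$ and $\rho^2\Sigma(P_w,0)\ge-\mathcal E/32$. As $A^2\le\sigma^2/\delta^2\le D^2/2$, the bound on $\norm{\xi_{\varnothing,A}}$ follows.

Fix $z$. By reflecting the last coordinate, we may take $s=1$. We apply Lemma~\ref{lem:interp} to the triples of the steps $\xi_{w,o}\to\xi_{wz,A}$ and to one more triple $P_\star$. This triple is zero in the first two blocks and equals $Q_\star=(\sigma,-\sigma,0)$ in the last one, so it prescribes the gradient at the origin. We compute the slacks block by block, using Lemma~\ref{lem:clock}(b) for the first block.

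In the second block, a step has $g=\theta$ and $p\ge D/2-2\theta T=D/4$. Give it the height $\theta(p-D/4)\ge0$. The slack between two steps is zero, and the slack from $0$ to a step is nonnegative. The slack from a step to $0$ is $\theta D/4=D^2/(32T)$.

In the last block, put $\varepsilon=\sigma^2/(4\delta)$. To the steps $A\to A$ and $-A\to A$ attach the triples
\[
Q_1=(A,\,0,\,-\varepsilon),\qquad Q_2=(\sigma/2,\,-\sigma/\delta,\,\varepsilon).
\]
Their slacks are
\begin{align*}
\Sigma(Q_1,Q_2)&=2\varepsilon,&
\Sigma(Q_\star,Q_1)&=\sigma^2\Bigl(\frac3{4\delta}-\frac32\Bigr),&
\Sigma(Q_1,Q_\star)&=\varepsilon,\\
\Sigma(Q_2,Q_1)&=\frac{\sigma^2}\delta\Bigl(\frac1\delta-\frac32\Bigr),&
\Sigma(Q_\star,Q_2)&=\sigma^2\Bigl(\frac1{4\delta}-\frac12\Bigr),&
\Sigma(Q_2,Q_\star)&=\varepsilon,
\end{align*}
and they are all nonnegative because $\delta\le\frac12$.

The only slack with a possibly negative contribution is the one from a step to $P_\star$. Its total is at least $-\mathcal E/32+D^2/(32T)+\sigma^2/(4\delta)\ge0$.
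\end{proof}

\subsection{From the step count to the risk of the last iterate}

\begin{lemma}\label{lem:trigger}
Under \eqref{eq:range},
\[
\cR_T(D,\sigma)\gtrsim\frac1J\min\Bigl\{D^2,\ \frac{D^2}{\delta^2T}+\frac{\sigma^2}{\delta^3}\Bigr\}.
\]
Here $J\le\log(e+\delta^2T)$, and $J\le\log(e+1)$ if $\sigma=0$.
\end{lemma}

\begin{proof}
The bounds on $J$ follow from $\delta T/\tau\le\min\{\delta^2T,T\mathcal E/D^2\}$.

Let $t_0=T-1-K-\tau$, which may be negative. Let $\mathcal C$ be the convex hull of the origin and all $\rho y_w$ with $|w|\le t_0$, and let $\zeta(\xi)$ be the distance from $\xi$ to $\mathcal C\times\R^2$. Add a final coordinate $v$, and start SGD at $x_1=(\xi_{\varnothing,A},0)$. A sample consists of a uniform letter $z$, a uniform sign $s$, and a flag that is raised with probability $1/\tau$, all independent. The loss of an unflagged sample is
\[
(\xi,v)\mapsto\env H_{z,s}(\xi)+\tfrac12v^2.
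\]
The loss of a flagged sample is $\env\widetilde H_{z,s}$, where $\widetilde H_{z,s}(\xi,v)=H_{z,s}(\xi)$ if $v\ge\zeta(\xi)$, and $\widetilde H_{z,s}=+\infty$ otherwise. All these losses are convex and $1$-smooth.

We first describe a flagged step at a point $(\xi,0)$. Drop the indices $z,s$, and let $p=\prox_H(\xi)$ and $(\tilde p,\tilde v)=\prox_{\widetilde H}(\xi,0)$. If $\zeta(p)=0$, then $(\tilde p,\tilde v)=(p,0)$, so the flag does not affect the gradient. In general, $\tilde v=\zeta(\tilde p)$, and $\tilde p$ minimizes $H+\frac12\norm{\cdot-\xi}^2+\frac12\zeta^2$. The function $\frac12\zeta^2$ is differentiable, and its gradient $n$ at $\tilde p$ has norm $\tilde v$. The optimality condition reads $\tilde p=\prox_H(\xi-n)$, so $\norm{\tilde p-p}\le\tilde v$ and $\zeta(p)\le2\tilde v$. After the step, the last coordinate is therefore
\begin{equation}\label{eq:kick}
\eta\tilde v\ge\zeta(p)/2.
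\end{equation}

At the origin $p=(0,0,s\sigma)$ and $\zeta(p)=0$. So every loss has gradient $(0,0,-s\sigma,0)$ there. Hence $x^\star=0$ is a minimizer and $\sigma_\star=\sigma$. The function $F-\frac12(1-1/\tau)v^2$ is also convex with zero gradient at the origin, and so
\begin{equation}\label{eq:Fv}
F(\xi,v)-F(0)\ge v^2/4.
\end{equation}

The point $x_T$ is produced by the steps $1,\ldots,T-1$. Consider the event that their letters are distinct, that exactly one step $i>t_0$ is flagged, and that this step has $i\ge T-K$. There are at most $K+\tau\le2\tau$ steps after $t_0$, and the letters are distinct with probability at least $\frac12$. So the event has probability at least $\frac12\cdot\frac K\tau(1-1/\tau)^{2\tau}\ge K/(32\tau)$.

On this event, the iterates follow the states $(\xi_{w,o},0)$ until step $i$. Indeed, at a step with index at most $t_0$, the first block of $p$ lies on a segment between two points of $\mathcal C$, so a flag has no effect. At step $i$ the current word has length $i-1\ge t_0+\tau\ge T-1-\tau$. Lemma~\ref{lem:clock}(c) gives $\zeta(p)\gtrsim\rho$, and by \eqref{eq:kick} this step makes $v\gtrsim\rho$. Fewer than $K$ steps remain, and each multiplies $v$ by $-(1-\delta)$. By \eqref{eq:K} and \eqref{eq:Fv},
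\[
e_T\gtrsim\frac{\rho^2K}\tau\gtrsim\frac{D^2}{J\delta\tau}\gtrsim\frac1J\min\Bigl\{D^2,\frac{\mathcal E}{\delta^2}\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound $\cR_T(D,\sigma)$ below by each of the three terms separately. Recall that $1\le\eta<2$.

For the third term, let $\sigma>0$, take $x_1=0$, and use the two losses $\frac12(\sigma\pm x)_+^2$ on $\R$ with equal probabilities. Then $x^\star=0$, $\sigma_\star=\sigma$ and $|x_2|=\eta\sigma$. When $|x_t|\ge\sigma$, one loss leaves $x_t$ fixed, and the other gives $|x_{t+1}|=(1-\delta)|x_t|+\eta\sigma$. Thus, for $t\ge2$, we have $|x_t|\ge\sigma$ and $\E|x_{t+1}|=(1-\delta/2)\E|x_t|+\eta\sigma/2$. It follows that
\[
\E|x_T|\ge\frac{\eta\sigma}2\sum_{i=0}^{T-2}(1-\delta/2)^i\gtrsim\sigma\min\{T,1/\delta\}.
\]
For $|x|\ge\sigma$ we have $F(x)-F(0)=\frac14(\sigma+|x|)^2-\frac12\sigma^2\ge x^2/4$, and the third term follows.

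For the first two terms we may assume $D>0$. If $T\le K$, the single loss $x^2/2$ with $x_1=D$ has $e_T\ge D^2/8$ by \eqref{eq:K}. If $\delta>\frac12$, the second term is $O(\sigma^2)$ and is covered by the third. The first term then follows from the single loss $x^2/(8T)$ with $x_1=D$, for which $x_T\ge D/2$. In the remaining case, apply Lemma~\ref{lem:trigger} with variance $0$ for the first term, and with variance $\min\{\sigma^2,\delta^3D^2\}$ for the second.
\end{proof}

\section{Tight bounds for quadratic losses}

Call an instance \emph{quadratic} if $f(x;z)=f(x^\star;z)+\frac12(x-x^\star)^\top H_z(x-x^\star)$, where the matrices $H_z$ are symmetric and $0\preceq H_z\preceq\beta I$.

\begin{theorem}\label{thm:quad}
For every quadratic instance with $\norm{x_1-x^\star}\le D$, every $0<\eta<2/\beta$ and every $T\ge1$,
\[
\E[F(x_T)-F(x^\star)]\le\min\Bigl\{\frac{\beta D^2}2,\ \frac{8D^2}{\eta\delta^{3/2}T}\Bigr\}.
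\]
For every $1/\beta\le\eta<2/\beta$ and $T\ge1$, some quadratic instance attains this bound up to an absolute constant.
\end{theorem}

For example, the randomized Kaczmarz method for a consistent system $Xx=b$, with relaxation parameter $\eta\in(0,2)$ and rows sampled in proportion to their squared norms, is SGD on a quadratic instance with $\beta=1$ and $F(x)=\norm{Xx-b}^2/(2\norm X_F^2)$. It therefore satisfies $\E\norm{Xx_T-b}^2\le16\norm X_F^2D^2/(\eta(2-\eta)^{3/2}T)$.

The lower bound is proved in Appendix~\ref{app:quad}. For the upper bound, take $x^\star=0$ and let $A=\eta H_z$ and $B=I-A$. As in \citet{dd}, we study the matrices
\[
M_0=I,\qquad M_{n+1}=\E[BM_nB],\qquad G_n=M_n-M_{n+1}.
\]
They satisfy $\E[x_r^\top M_nx_r]=d_{r+n}$ for every initial point. Moreover,
\begin{equation}\label{eq:G0}
G_0=\E[A(2I-A)]\succeq\delta\,\E A,
\end{equation}
and $0\preceq G_n\preceq M_n\preceq I$ by induction. The next lemma bounds the operator norm of $G_{T-1}$ in terms of the norms of earlier matrices $G_n$. We will apply it twice.

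\begin{lemma}\label{lem:quad}
For all $1\le k\le T$,
\[
k\norm{G_{T-1}}\le\sqrt{\frac8\delta}+\frac2\delta\max_{T-k\le n<T}\norm{G_n}.
\]
\end{lemma}

\begin{proof}
Start SGD from a unit vector $x_1$ with $x_1^\top G_{T-1}x_1=a\eqq\norm{G_{T-1}}$. Let $A_r,B_r$ be the matrices of step $r$, and write $\norm x_0^2=x^\top G_0x$. Put $y_r=M_{T-r+1}x_r$ and $\xi_r=y_{r+1}-B_ry_r$. The conditional expectation of $B_ry_{r+1}$ given $z_1,\ldots,z_{r-1}$ is $y_r$, so
\[
\E\norm{\xi_r}^2=\E\norm{y_{r+1}}^2-2\E\norm{y_r}^2+\E\norm{B_ry_r}^2=\E\norm{y_{r+1}}^2-\E\norm{y_r}^2-\E\norm{y_r}_0^2.
\]
This telescopes, and $\norm{y_{k+1}}\le1$. Also $\E A^2+G_0=2\E A\preceq\frac2\delta G_0$ and $\sum_r\E\norm{x_r}_0^2=\sum_r(d_r-d_{r+1})\le1$. Hence
\begin{equation}\label{eq:sums}
\sum_{r=1}^k\E\bigl[\norm{\xi_r}^2+\norm{y_r}_0^2\bigr]\le1,\qquad
\sum_{r=1}^k\E\bigl[\norm{A_rx_r}^2+\norm{x_r}_0^2\bigr]\le\frac2\delta.
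\end{equation}

Fix $r\le k$ and let $n=T-r$. Then
\[
a=d_T-d_{T+1}=\E[x_r^\top G_nx_r]=\E\ip{(I-B_r)x_r}{M_n(I+B_r)x_r}.
\]
We have $M_n(I+B_r)x_r=G_nx_r+(I+B_r)y_r+\xi_r$. Since $\E[A_r(I+B_r)]=G_0$ and $z_r$ is independent of $(x_r,y_r)$,
\[
a=\E\ip{A_rx_r}{G_nx_r}+\E\ip{x_r}{G_0y_r}+\E\ip{A_rx_r}{\xi_r}.
\]
As $G_n\succeq0$, the first term is at most $\frac12a+\frac12\norm{G_n}\,\E\norm{A_rx_r}^2$. Sum over $r\le k$, and bound the other two terms together by Cauchy--Schwarz and \eqref{eq:sums}. This gives $\frac k2a\le\frac1\delta\max_{T-k\le n<T}\norm{G_n}+\sqrt{2/\delta}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:quad}]
Since $\norm{x_T}\le D$, we have $e_T\le D^2/2$. This also implies the second bound when $\delta^{3/2}T<8$, so assume $\delta^{3/2}T\ge8$. Lemma~\ref{lem:quad} with horizon and $k$ both equal to $n+1$, together with $\norm{G_i}\le1$, gives $\norm{G_n}\le6/(\delta(n+1))$ for all $n$. Insert this into the lemma with $k=\lceil T/2\rceil$:
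\[
\norm{G_{T-1}}\le\frac2T\Bigl(\sqrt{\frac8\delta}+\frac{24}{\delta^2T}\Bigr)\le\frac{12}{\sqrt\delta\,T}.
\]
By \eqref{eq:G0},
\[
e_T=\frac1{2\eta}\E[x_T^\top(\E A)x_T]\le\frac{x_1^\top G_{T-1}x_1}{2\eta\delta}\le\frac{6D^2}{\eta\delta^{3/2}T}.\qedhere
\]
\end{proof}

\begin{thebibliography}{11}

\bibitem[Attia et~al.(2025)]{attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
Fast last-iterate convergence of SGD in the smooth interpolation regime.
\emph{Advances in Neural Information Processing Systems}, 38, 2025. arXiv:2507.11274.

\bibitem[Condat and Richt\'arik(2026)]{cr}
L.~Condat and P.~Richt\'arik.
Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent.
arXiv:2611.32428, 2026.

\bibitem[Cortild et~al.(2025)]{cortild}
D.~Cortild, L.~Ketels, J.~Peypouquet, and G.~Garrigos.
Bias-optimal bounds for stochastic gradient descent.
arXiv:2505.17965, 2025 (revised 2026).

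\bibitem[Derezi\'nski and Dong(2026)]{dd}
M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem[Garrigos et~al.(2025)]{garrigos}
G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet.
Last-iterate complexity of SGD for convex and smooth stochastic problems.
arXiv:2507.14122, 2025.

\bibitem[Grimmer and Shen(2026)]{gs}
B.~Grimmer and Q.~Shen.
Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization.
arXiv:2610.42048, 2026.

\bibitem[Harvey et~al.(2019)]{harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, pages 1579--1613, 2019.

\bibitem[Moreau(1965)]{moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

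\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Schliserman and Koren(2026)]{sk}
M.~Schliserman and T.~Koren.
Near-optimal last-iterate convergence of SGD in the smooth interpolation regime.
arXiv:2610.25469, 2026.

\bibitem[Shamir and Zhang(2013)]{sz}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, pages 71--79, 2013.

\bibitem[Taylor et~al.(2017)]{thg}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
\emph{Mathematical Programming}, 161:307--345, 2017.

\end{thebibliography}

\appendix

\section{Auxiliary estimates}\label{app:aux}

The estimates below are known. In particular, (e) yields the bound of \citet{attia} on the average risk. They all follow from the inequality
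\begin{equation}\label{eq:coco}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\norm{\nabla f(x)-\nabla f(y)}^2,
\end{equation}
which holds for every convex $1$-smooth $f$ \citep[Theorem~2.1.5]{nesterov}.

\begin{lemma}\label{lem:aux}
Let $\beta=1$ and $0<\eta<2$. For all $x,y,z$ and $1\le r\le t$:
\begin{enumerate}[label=(\alph*),nosep]
\item with $u=\nabla f(x;z)-\nabla f(y;z)$, we have $\norm{x-y-\eta u}^2\le\norm{x-y}^2-\eta\delta\norm u^2$;
\item $\sigma_t^2\le4e_t+2\sigma_\star^2$;
\item $F(x)-F(x^\star)\le2(F(y)-F(x^\star))+\norm{x-y}^2$;
\item $\E\norm{x_{t+1}-x_r}^2\le\sum_{s=r}^t\bigl(2\eta(e_r-e_s)+\eta^2\sigma_s^2\bigr)$;
\item $d_{t+1}\le d_t-\eta\delta e_t+4\eta^2\sigma_\star^2/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding \eqref{eq:coco} to its copy with $x$ and $y$ exchanged gives $\ip u{x-y}\ge\norm u^2$, and (a) follows.

Let $g_t=\nabla f(x_t;z_t)$ and $q_t=\E\norm{g_t-\nabla f(x^\star;z_t)}^2$. Taking expectations in \eqref{eq:coco} at $x_t$ and $x^\star$, in both orders, gives
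\[
q_t\le2e_t,\qquad\E\ip{g_t}{x_t-x^\star}\ge e_t+q_t/2.
\]
The first of these implies (b).

For (c), smoothness and Young's inequality give $F(x)\le F(y)+\frac12\norm{\nabla F(y)}^2+\norm{x-y}^2$. By \eqref{eq:coco} for $F$, we have $\frac12\norm{\nabla F(y)}^2\le F(y)-F(x^\star)$.

For (d), expand $\norm{x_s-\eta g_s-x_r}^2$ and sum over $s$. Since $z_s$ is independent of $(x_s,x_r)$, convexity gives $\E\ip{g_s}{x_s-x_r}\ge e_s-e_r$.

For (e), Young's inequality gives $\sigma_t^2\le(1+\frac\delta{2\eta})q_t+(1+\frac{2\eta}\delta)\sigma_\star^2$. Using $\eta=2-\delta$,
\[
d_{t+1}-d_t\le-2\eta e_t-\eta q_t+\eta^2\sigma_t^2\le-2\eta e_t+\eta\Bigl(1-\frac\delta2\Bigr)q_t+\frac{4\eta^2\sigma_\star^2}\delta,
\]
and $q_t\le2e_t$ completes the proof.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:quad}}\label{app:quad}

Let $\beta=D=1$ and $\delta\le1$, and take $K$ as in \eqref{eq:K}. If $T\le K$, the single loss $x^2/2$ gives $e_T\ge1/8$. So assume $T>K$, and put
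\[
p=\tfrac12\min\{K/T,K^{-1/2}\},\qquad n=\lceil\sqrt K\rceil.
\]

\paragraph{The instance.}
The space has an orthonormal basis $\be_S$ indexed by the subsets of $\{1,\ldots,T^2\}$. We take $x^\star=0$ and $x_1=\be_\emptyset$. With probability $p$, the sample is a uniform letter $z$, and $H_z=(I-R_z)/2$, where $R_z\be_S=\be_{S\triangle\{z\}}$. Otherwise the Hessian is the orthogonal projection $H_0$ onto the span of $\{\be_S:|S|\ge k\}$, for an integer $k$ chosen below. All these Hessians are orthogonal projections.

\paragraph{The choice of $k$.}
Among the steps $1,\ldots,T-1$, let $Y$ count the letters drawn in the last $K$ steps, and let $X$ count those drawn earlier. These are independent binomial variables, and their laws do not depend on $k$. Both $\E X$ and $\operatorname{Var}X$ are at most $K/2$, so $\Pr(|X-\E X|\le n)\ge\frac12$. Also $\E Y=pK\le n/2$, so $\E Y^2\le\E Y+(\E Y)^2\le2n\E Y$. Since $\min\{Y,n\}\ge Y-Y^2/(4n)$, we get $\E\min\{Y,n\}\ge pK/2$. Summing over the $3n$ integers $k$ in $(\E X-n,\E X+2n]$,
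\[
\sum_k\Pr(X<k\le X+Y)\ge\Pr(|X-\E X|\le n)\,\E\min\{Y,n\}\ge\frac{pK}4.
\]
We can therefore fix $1\le k\le3K$ such that
\[
\Pr(X<k\le X+Y)\ge\frac{pK}{12n}\gtrsim\min\{1,K^{3/2}/T\}.
\]
Conditionally on this event, the letters drawn are distinct with probability at least $\frac12$.

\paragraph{The risk.}
Suppose that $X<k\le X+Y$ and that the letters are distinct. At every time, the iterate is supported on the subsets of the set $S$ of letters drawn so far. We follow its coefficient on $\be_S$, which starts at $1$. A letter acts by $I-\eta H_z=\frac\delta2I+(1-\frac\delta2)R_z$, so it multiplies this coefficient by $1-\delta/2$. This happens at most $4K\le4/\delta$ times. A step with $H_0$ leaves the coefficient unchanged while $|S|<k$. Once $|S|\ge k$, such a step multiplies it by $-(1-\delta)$, and this happens fewer than $K$ times.

At time $T$ the coefficient thus has absolute value at least $\frac12(1-\delta/2)^{4/\delta}\ge\frac1{32}$, and $|S|\ge k$. Since $F(x)-F(0)\ge\frac14x^\top H_0x$, we conclude that
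\[
e_T\gtrsim\min\{1,K^{3/2}/T\}\gtrsim\min\Bigl\{1,\frac1{\delta^{3/2}T}\Bigr\},
\]
as required. \qed

\end{document}
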